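# Lifted Inference with Unboundedly Many Predecessor Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lifted inference on ordered domains in which an element may interact with its $d$-th predecessor for every $d$. Zou et al. proved that weighted first-order model counting (WFOMC) for two-variable logic takes polynomial time when the first $k$ predecessor relations are available and $k$ is constant. We remove the bound on the range. A Markov logic formula over unary atoms may be attached to all predecessor relations at once, with weight $\theta(d)$ at distance $d$, for any polynomially bounded sequence $\theta$ that satisfies a linear recurrence. The partition function is then computable to $B$ bits in time polynomial in $B$ and the domain size, even with counting quantifiers, a second successor relation and position-dependent evidence. In the presence of evidence the recurrence is also necessary, unless NP is easy on infinitely many input lengths. For formulas with binary atoms, and for hard constraints on a set of distances, the exact condition is ultimate periodicity.

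## 1 Introduction

Inference in statistical relational models such as Markov logic networks [10] can be reduced to WFOMC, which sums the weights of the models of a sentence over a domain of size $n$. When the domain consists of days or events, the sentence needs to refer to their order. Tóth and Kuželka [2] made this possible with a linear order axiom.

Zou et al. [1] added the relations $Pred_1,\dots,Pred_k$, where $Pred_d(x,y)$ says that $y$ comes $d$ places after $x$. Their main theorem states that the two-variable fragment $\mathbf{FO}^2$ stays domain-liftable. Their algorithm takes $O(p^{k+1}n^p)$ operations, where $p$ depends on the sentence. The strongest published version that we know also allows counting quantifiers and the successor relation of a second order [3, 4]. It too keeps $k$ constant.

However, many temporal dependencies have no last lag. The weather model of [1] lets a hidden state persist through the weighted formulas
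$$\theta(d):\qquad State(x)\land Pred_d(x,y)\Rightarrow State(y)$$
for $d=1,2,3$. A fading or seasonal influence calls for such a formula for every $d$. Then $k=n-1$, and the known algorithms take exponential time.

In this paper, we give a polynomial-time algorithm for all $n-1$ predecessor relations whenever $\theta$ satisfies a linear recurrence (Theorem 2). This covers geometric decay, polynomial growth and undamped oscillation, and it contains the theorem of [1] and its extension in [3, 4]. The influence of the past fits into a fixed number of numerical registers. These take exponentially many values, so they cannot index a table. We tabulate their moments instead.

Moreover, we determine exactly which families of predecessor relations are tractable under position-dependent evidence (Corollary 4):

| Use of the distance $d=y-x$ | Tractable for all sentences if and only if |
|---|---|
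| Weight $\theta(d)$ on formulas over unary atoms | $\theta$ is linearly recurrent |
| Weight $\theta(d)$ on arbitrary formulas | $\theta$ is ultimately periodic |
| The relation "$d\in S$" inside the sentence | $S$ is ultimately periodic |

The positive directions are unconditional. The negative directions assume $\mathrm{NP}\not\subseteq\text{io-P}$ (see Section 6) and make use of the evidence. We do not prove a converse for the evidence-free problem.

## 2 Related Work

WFOMC is tractable for $\mathbf C^2$, the two-variable fragment with counting quantifiers [7], and hard for three variables [8]. One linear order preserves tractability [1, 2], as does one further successor relation, whereas two linear orders do not [3, 4]. Sun et al. [5] handle counting quantifiers directly inside the incremental algorithm. Our Proposition 1 repackages these dynamic programs, and we claim no novelty for it.

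Binary evidence is tractable when it has bounded Boolean rank [9] or bounded treewidth [6]. Neither result covers our interactions, which join all pairs of elements and may have $n-1$ different strengths.

Spin chains with exponentially decaying couplings go back to Kac and Baker [11]. They are analysed with Ruelle–Mayer transfer operators, which act on functions of an accumulated field [12]. The same register represents exponential couplings by matrix product operators [13]. We borrow the register from this literature. Replacing variables by their monomials is Carleman's linearization, and Barvinok used polynomials in few variables for exact counting with low-rank matrices [14].

Approximation algorithms are known for approximately low-rank Ising models [15] and for chains with power-law couplings [16]. They are consistent with our hardness results, which concern exponentially small error. Our converse rests on Kronecker's rationality criterion [17], and one step uses the Mayer expansion from statistical mechanics.

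## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\delta_i$ for the $i$-th unit vector. For $\alpha\in\mathbb N^q$, let $|\alpha|=\sum_i\alpha_i$ and $\mathbf z^\alpha=\prod_i z_i^{\alpha_i}$, with $0^0=1$. The indicator of a condition is $\mathbb 1[\cdot]$.

### 3.1 First-Order Logic with Order Axioms

All predicates are unary or binary. The logic $\mathbf C^2$ has the variables $x,y$ and the quantifiers $\exists^{\ge j}$. A *cardinality constraint* compares the number of true atoms of a predicate with a given number.

The axiom $Linear(\le,Pred_1,\dots,Pred_k)$ makes $\le$ a linear order and $Pred_d$ its $d$-th predecessor relation. Under symmetric weights, each of the $n!$ orders contributes equally to WFOMC [2]. We therefore fix the natural order on $[n]$, so that $Pred_d(x,y)$ means $y-x=d$. These *built-in* predicates carry no weight. The *successor axiom* on another predicate $T$ makes $T$ a directed Hamiltonian path, which need not follow $\le$.

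A *base sentence* is a $\mathbf C^2$ sentence with $Linear(\le,Pred_1,\dots,Pred_k)$, possibly with cardinality constraints and one successor axiom.

### 3.2 Weighted First-Order Model Counting

Each other predicate $P$ has rational weights $w(P)$ and $\bar w(P)$ for its true and false atoms. Both are $1$ unless stated otherwise. The weight $\mathrm{wt}(\mu)$ of a model $\mu$ is the product of these weights over all ground atoms.

The weights of a unary predicate may depend on the position $t\in[n]$. We call this *evidence*. It includes emission weights, and also *observations*, which set the weight of a ground literal to zero.

### 3.3 A Domain-Lifted Algorithm

A *cell* is a truth assignment to the atoms in the single variable $x$. Number the cells $1,\dots,p$. The *cell word* $c\in[p]^n$ of a model lists the cells of $1,\dots,n$. Let $W(c)$ be the total weight of the models with cell word $c$. We need the incremental algorithms of [1–5] in the following form, proved in Appendix A.

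**Proposition 1.** *Fix a base sentence. After adding unary predicates whose interpretation is uniquely determined, one can compute in polynomial time rational matrices $K_{t,l}$, for $t\in[n]$ and $l\in[p]$, and vectors $\iota,\tau$ such that*
$$W(c)=\iota^\top K_{1,c_1}\cdots K_{n,c_n}\tau\qquad\text{for all }c\in[p]^n.$$

### 3.4 Unbounded Predecessor Relations

For a set $S$ of positive integers, $Pred_S(x,y)$ means $y-x\in S$. A *profile* is a rational sequence $\theta(1),\theta(2),\dots$ such that $\theta(d)$ is computable in time polynomial in $d$ and $|\theta(d)|$ is bounded by a polynomial in $d$.

A sequence is *linearly recurrent* if there are constants $\gamma_1,\dots,\gamma_r$ with
$$\theta(d+r)=\sum_{i=1}^r\gamma_i\,\theta(d+r-i)\qquad\text{for all }d\ge1.$$
We allow $\gamma_r=0$, so finitely supported sequences are included. A sequence is *ultimately periodic* if it is periodic from some point on. A set is ultimately periodic if its indicator sequence is.

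**Definition 1.** A *lag term* is a pair $(\varphi,\theta)$ of a quantifier-free formula $\varphi(x,y)$ and a profile. It is *monadic* if $\varphi$ contains only unary atoms. Its *energy* in a model $\mu$ is
$$E_{\varphi,\theta}(\mu)=\sum_{x<y,\ \mu\models\varphi(x,y)}\theta(y-x).$$
A *lag model* consists of a sentence $\Gamma$ and finitely many lag terms $(\varphi_j,\theta_j)$. For multipliers $\lambda_j\in[-1,1]$, its partition function is
$$Z=\sum_{\mu\models\Gamma}\mathrm{wt}(\mu)\exp\Big(\sum_j\lambda_jE_{\varphi_j,\theta_j}(\mu)\Big).$$

Thus a lag term stands for the Markov logic formulas $\varphi(x,y)\land Pred_d(x,y)$ with weights $\lambda\theta(d)$, for all $d\ge1$. The unary predicates of a monadic term may be defined in $\Gamma$ by arbitrary $\mathbf C^2$ formulas.

Since $Z$ is generally irrational, we use the standard notion of polynomial-time computation of a real number.

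**Definition 2.** A lag model is *liftable with evidence* if $Z$ can be computed within $2^{-B}$ in polynomial time. The input consists of $n$ and $B$ in unary, the weights and evidence, the bounds in the cardinality constraints, and rational multipliers.

With nonnegative weights, a nonzero $Z$ is at least $2^{-\mathrm{poly}}$. Definition 2 then also gives $B$ correct bits of conditional probabilities.

## 4 An Algorithm for Geometrically Decaying Weights

We begin with the simplest case. Let $\Gamma=\forall x\forall y:\psi(x,y)\land Linear(\le)$, with $\psi$ quantifier-free and no evidence. Then $W(c)=\prod_t w_{c_t}\prod_{s<t}r_{c_sc_t}$ for suitable constants $w_l$ and $r_{il}$ [2].

Add one lag term $A(x)\land A'(y)$ with $\theta(d)=\gamma^{d-1}$. Let $A_l,A'_l\in\{0,1\}$ be the values of $A,A'$ in cell $l$. Let $E_t$ be the energy of the first $t$ elements, and put $h_t=\sum_{x\le t}A_{c_x}\gamma^{t-x}$. Then
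$$h_t=\gamma h_{t-1}+A_{c_t},\qquad E_t=E_{t-1}+A'_{c_t}h_{t-1}.\tag{1}$$
For $\gamma=1/2$, the register $h_t$ can take $2^t$ values, so we cannot add it to the table index.

Instead, let $T_t(\mathbf k;a,b)$ be the weighted sum of $h_t^aE_t^b$ over the cell words of length $t$ with $\mathbf k_i$ occurrences of each cell $i$. Expanding (1) gives
$$
\begin{aligned}
T_t(\mathbf k;a,b)=\sum_{l:\,\mathbf k_l>0}&w_l\prod_i r_{il}^{(\mathbf k-\delta_l)_i}\sum_{a'\le a}\sum_{b'\le b}\binom a{a'}\binom b{b'}\gamma^{a'}A_l^{a-a'}(A'_l)^{b-b'}\\
&\cdot T_{t-1}(\mathbf k-\delta_l;\ a'+b-b',\ b').
\end{aligned}
$$
The total degree on the right is $a'+b\le a+b$. Hence the entries with $a+b\le D$ form a closed system, which yields the first $D$ moments of the energy exactly. For $|\gamma|\le1$ we have $|E_n|\le n^2$, so polynomially many moments determine $Z$ to $B$ bits through the exponential series.

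## 5 Lifted Inference with Linearly Recurrent Weights

The argument above only needs the update (1) to be affine once the new cell is known. Let $\theta$ be linearly recurrent. The companion matrix $C$ of the recurrence gives $\theta(d)=u^\top C^{d-1}v$ for fixed rational vectors $u,v$. For the formula $A(x)\land A'(y)$, put $h_t=\sum_{x\le t}A_{c_x}C^{t-x}v$. Then
$$h_t=Ch_{t-1}+A_{c_t}v,\qquad E_t=E_{t-1}+A'_{c_t}\,u^\top h_{t-1},\tag{2}$$
because $u^\top h_{t-1}=\sum_{x<t}A_{c_x}\theta(t-x)$.

Every monadic formula is a disjoint union of conjunctions of a condition on the cell of $x$ and a condition on the cell of $y$. We keep one vector $h_t$ for each conjunction of each term. We collect all contributions to the energy, multiplied by their $\lambda_j$, in a single last coordinate. This gives a constant $q$ and affine maps $G_1,\dots,G_p$ of $\mathbb Q^q$ such that the total energy $E(c)$ is the last coordinate of $\mathbf z_n$, where
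$$\mathbf z_0=0,\qquad \mathbf z_t=G_{c_t}(\mathbf z_{t-1}).\tag{3}$$

**Algorithm 1 (MomentWFOMC).** The input includes a degree $D$. The indices $\alpha,\beta\in\mathbb N^q$ satisfy $|\alpha|,|\beta|\le D$.

1. Compute $K_{t,l}$, $\iota$ and $\tau$ by Proposition 1.
2. Expand $G_l(\mathbf z)^\alpha=\sum_{\beta}g_l(\alpha,\beta)\,\mathbf z^\beta$ for all $l$ and $\alpha$.
3. Set $T_0(s,\alpha)=\iota_s\,\mathbb 1[\alpha=0]$.
4. For $t=1,\dots,n$, set
$$T_t(s',\alpha)=\sum_{l,s,\beta}K_{t,l}[s,s']\,g_l(\alpha,\beta)\,T_{t-1}(s,\beta).$$
5. Set $m_j=\sum_sT_n(s,j\delta_q)\,\tau_s$ and return $\sum_{j=0}^Dm_j/j!$.

The table is larger than the one without lag terms by the polynomial factor $\binom{D+q}{q}$. This leads to our main theorem, which is proved in Appendix B.

**Theorem 2.** *Let $\Gamma$ be a base sentence, which may also use relations $Pred_S$ for ultimately periodic sets $S$. Add finitely many lag terms, each of which is monadic with a linearly recurrent profile or has an ultimately periodic profile. Then the resulting lag model is liftable with evidence.*

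**Remark 1 (exact values).** Without lag terms, $D=0$ gives $Z$ exactly, which recovers the liftability results of [1, 3, 4]. Exact values are also available for a monadic term with an integer-valued recurrent profile, such as $\theta(d)=d^2$. Its energy is an integer in a range $[-V,V]$ of polynomial length. The moments $m_0,\dots,m_{2V}$ determine the total weight of each energy value through a Vandermonde system. Hence $\sum_\mu\mathrm{wt}(\mu)\,b^{E(\mu)}$ is exactly computable in polynomial time for every rational $b\ne0$.

**Remark 2 (more variables).** The theorem extends to formulas $A^1(x_1)\land\dots\land A^r(x_r)$ over $x_1<\dots<x_r$, with weight $\prod_{i<r}\theta_i(x_{i+1}-x_i)$ for recurrent profiles $\theta_i$. Keep $h^1$ as in (2), and for $1<i<r$ put
$$h^i_t=C_ih^i_{t-1}+A^i_{c_t}\big(u_{i-1}^\top h^{i-1}_{t-1}\big)v_i.$$
The energy increases by $A^r_{c_t}u_{r-1}^\top h^{r-1}_{t-1}$ at step $t$. These updates have the form (3), and the energy is polynomially bounded. The proof uses nothing else about the energy.

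## 6 Limits of Lifted Inference with Predecessor Relations

We now show that the conditions of Theorem 2 cannot be relaxed. Some care is needed, because a sequence may look recurrent for very long stretches. For a sufficiently sparse set $S$, there are long ranges of $n$ in which every element of $S\cap[n]$ is at most $\log n$. In those ranges the table of [1] has polynomial size.

We call a problem *#P-hard infinitely often* if there is an infinite set of integers $m$, decidable in time polynomial in $m$, on which the following task reduces to it in polynomial time: count the satisfying assignments of a CNF formula with $m$ variables and $m$ clauses. Smaller formulas can be padded. So if the set meets $[m,m^c]$ for a constant $c$ and all large $m$, the problem is #P-hard in the usual sense [18].

A polynomial-time algorithm for such a problem would give $\mathrm{NP}\subseteq\text{io-P}$. This means that every NP language has a polynomial-time algorithm that is correct on all inputs of infinitely many lengths. Indeed, inputs of length $\ell$ reduce to formulas of size at most $\ell^c$, and one can search $[\ell^c,(\ell+1)^c)$ for a usable $m$.

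**Theorem 3.** *There are fixed $\mathbf{FO}^2$ sentences $\Gamma_0,\Gamma_1,\Gamma_2$ with $Linear(\le,Pred_1)$, of which $\Gamma_1$ also uses $Pred_S$, such that computing $Z$ as in Definition 2 is #P-hard infinitely often in each of the following cases.*

- **(a)** *The sentence is $\Gamma_1$, and $S$ is any set that is not ultimately periodic and whose indicator is a profile. There are no lag terms, the weights are fixed in $\{1,-1\}$, and the evidence consists of observations.*
- **(b)** *The sentence is $\Gamma_0$, with one monadic lag term whose profile is any that is not linearly recurrent.*
- **(c)** *The sentence is $\Gamma_2$, with one lag term $(R(x,y),\theta)$, where $\theta$ is any profile that is not ultimately periodic.*

A non-recurrent sequence has arbitrarily large nonsingular Hankel matrices. In Appendix C we extract a grid from such a matrix and cancel the interference between its wires. Appendix D completes the proof.

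**Corollary 4.** *Assume $\mathrm{NP}\not\subseteq\text{io-P}$. Let $\theta$ be a profile and $S$ a set of positive integers.*

1. *All base sentences with monadic lag terms of profile $\theta$ are liftable with evidence if and only if $\theta$ is linearly recurrent.*
2. *All base sentences with arbitrary lag terms of profile $\theta$ are liftable with evidence if and only if $\theta$ is ultimately periodic.*
3. *All base sentences extended by $Pred_S$ are liftable with evidence if and only if $S$ is ultimately periodic.*

*Proof.* Combine Theorems 2 and 3. In item 3, liftability itself makes the indicator of $S$ a profile. The sentence saying that $Pred_S$ joins the first and the last element has a model of size $d+1$ exactly when $d\in S$. ∎

## 7 Examples

### 7.1 Hidden Markov Model with Unbounded Memory

Up to a constant factor in $Z$, the formulas of Section 1 form the monadic term $State(x)\land\neg State(y)$ with multiplier $-1$. Take
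$$\theta(d)=(2/5)^{d-1}+\tfrac1{10}\cos(\omega d),\qquad\cos\omega=3/5.$$
This profile combines fading with a seasonal effect. It does not tend to zero, so distant lags cannot be neglected. It is rational and satisfies a recurrence of order three, so Theorem 2 applies.

### 7.2 Three Hard Families

In the following cases, the proof of Theorem 3 gives ordinary #P-hardness. Here $H_N$ is the Hankel matrix defined in Appendix C.

- **A monadic term with $\theta(d)=d^{-s}$, for an integer $s\ge1$.** The matrix $H_N$ is the Gram matrix of $1,t,\dots,t^{N-1}$ for the density $(-\ln t)^{s-1}/(s-1)!$ on $(0,1)$. It is therefore nonsingular for every $N$.
- **The term $R(x,y)$ with $\theta(d)=2^{-d}$.** All values are distinct, so every $N$ is usable in Appendix D.3. The same profile is tractable on monadic terms.
- **The relation $Pred_S$ for the powers of two.** When $N$ is a power of two, $H_N$ has ones on the antidiagonal and zeros below it.

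## 8 Conclusion

Lifted inference on ordered domains does not need a bound on the range of the predecessor relations. A linear recurrence for the weights suffices for monadic formulas, and ultimate periodicity suffices in general. Under evidence, and assuming $\mathrm{NP}\not\subseteq\text{io-P}$, both conditions are necessary. Whether they remain necessary without evidence is open. Our results are theoretical, and we have not implemented the algorithm.

## A Proof of Proposition 1

**Normal form.** Express all quantifiers by $\exists^{\ge j}$ and negation. Working from the inside out, name each subformula $\exists^{\ge j}y:\phi(x,y)$ by a fresh unary atom in $x$, and do the same with $x$ and $y$ exchanged. Each model has exactly one expansion that obeys these definitions.

We obtain quantifier-free formulas $\phi_1,\dots,\phi_r$ and a constant $J$. The $\mathbf C^2$ sentence and the definitions hold exactly when every element $a$ satisfies a fixed condition on its cell and on the numbers $\min(J,|\{b:\phi_i(a,b)\}|)$.

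**States.** In a structure on $[t]$, the *label* of $a$ consists of its cell, these truncated counts over $b\in[t]$, and $\min(t-a,k)$.

If there is a successor axiom, we keep only the structures in which $T$ partitions $[t]$ into directed paths. Every restriction of a model to $[t]$ has this property. We group the elements into *units*. The ordered pair of ends of a path is a unit, a one-vertex path is a unit, and each inner vertex is a unit. Without a successor axiom, each element is a unit.

The *type* of a unit consists of its kind and the labels of its members. The *state* of a structure lists the number of units of each type and the number of true atoms of each predicate. There are constantly many types, and hence polynomially many states.

**Transitions.** Append the element $t+1$ with cell $l$. The labels determine all built-in atoms between it and the earlier elements. For each unit there are constantly many *options* for the remaining binary atoms between $t+1$ and the members of the unit.

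Record how many units of each type take each option. There are polynomially many records. The number of extensions with a given record is a product of multinomial coefficients. Together with $t$, the old state and $l$, the record determines the following.

- It determines the weight of the new atoms.
- It determines whether $T$ is still a union of paths. The new element must have no loop, at most one incoming edge and at most one outgoing edge. An incoming edge must leave the last vertex of a path, and an outgoing edge must enter the first vertex of a path. If both exist, they must use different units.
- It determines the new labels and units, and hence the new state.

Let $K_{t+1,l}[s,s']$ be the total weight of the allowed extensions from state $s$ to state $s'$, summed over the records. Let $\iota$ indicate the empty state. Let $\tau$ indicate the states in which all labels satisfy the fixed condition, the cardinality constraints hold, and $T$, if present, forms one path.

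By induction, $(\iota^\top K_{1,c_1}\cdots K_{t,c_t})_s$ is the total weight of the kept structures on $[t]$ with cell word $c_1\cdots c_t$ and state $s$. The case $t=n$ proves the proposition. ∎

## B Proof of Theorem 2

First suppose that $\Gamma$ is a base sentence and that all terms are monadic with linearly recurrent profiles.

**The moments are exact.** Since $G_l$ is affine, $G_l(\mathbf z)^\alpha$ has degree at most $|\alpha|$. Step 2 therefore omits no monomial. We claim that
$$T_t(s,\alpha)=\sum_{c\in[p]^t}\big(\iota^\top K_{1,c_1}\cdots K_{t,c_t}\big)_s\ \mathbf z_t(c)^\alpha .$$
This holds for $t=0$ because $\mathbf z_0=0$. For $t>0$, split the sum by $c_t=l$ and substitute $\mathbf z_t^\alpha=\sum_\beta g_l(\alpha,\beta)\mathbf z_{t-1}^\beta$. The result is step 4. By Proposition 1,
$$m_j=\sum_cW(c)E(c)^j\qquad(0\le j\le D).$$

**The error is small.** Compute integers $U,V\ge0$ of polynomial magnitude such that
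$$V\ge n\sum_j\sum_{d<n}|\theta_j(d)|,\qquad 2^U\ge\prod_{\text{ground atoms}}(|w|+|\bar w|),$$
where the product omits the built-in atoms. Then $|E(c)|\le V$ and $\sum_c|W(c)|\le2^U$.

Take $D=6V+U+B$. Taylor's theorem and the bound $N!\ge(N/3)^N$ give, for $|E|\le V$,
$$\Big|\exp(E)-\sum_{j\le D}\frac{E^j}{j!}\Big|\le\exp(V)\Big(\frac{3V}{D+1}\Big)^{D+1}\le2^{2V-D-1}\le2^{-U-B-1}.$$
Summing over $c$ shows that the output is within $2^{-B-1}$ of $Z$.

**The running time is polynomial.** Step 2 multiplies at most $D$ affine forms in a constant number of variables. Step 4 multiplies a vector by $n$ matrices of polynomial dimension, whose entries have polynomial bit length. After clearing a common denominator of all these entries, every intermediate integer has polynomial bit length.

**Periodic sets.** Suppose that $S$ has period $\pi$ beyond $d_0\ge1$. Increase $k$ to at least $d_0$. Add unary predicates for the residue of the position modulo $\pi$. An $\mathbf{FO}^2$ sentence determines them uniquely: each element has exactly one residue, the first element has residue $1$, and $Pred_1$ increments the residue. Then $Pred_S$ is a Boolean combination of these predicates, $\le$ and $Pred_1,\dots,Pred_{d_0}$.

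**Periodic profiles.** Let $(\varphi,\theta)$ be a term with $\theta$ ultimately periodic. Then $\theta$ takes finitely many values $v$, and each level set $S_v=\{d:\theta(d)=v\}$ is ultimately periodic. Replace the term by fresh predicates
$$N_v(x,y)\Leftrightarrow\varphi(x,y)\land Pred_{S_v}(x,y),\qquad w(N_v)=\exp(\lambda v).$$
The new weights are bounded by a constant. As a polynomial in them, $Z$ has degree $O(n^2)$, and the absolute values of its coefficients sum to at most $2^{\mathrm{poly}}$. Rounding these weights to polynomially many bits therefore changes $Z$ by at most $2^{-B-1}$. The first part of the proof now applies. ∎

## C Encoding of a Grid with a Non-Recurrent Sequence

In this appendix, $\theta$ is a sequence over $\mathbb F\in\{\mathbb Q,\mathbb F_2\}$ whose terms are computable in polynomial time. Its Hankel matrices are $H_N=(\theta(i+j-1))_{i,j\in[N]}$. Over $\mathbb F_2$, a linearly recurrent sequence is ultimately periodic, because the recurrence has finitely many states.

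We recall the proof of Kronecker's criterion, since we need it over both fields.

**Lemma 5 (Kronecker).** *If $\theta$ is not linearly recurrent, then $H_N$ is nonsingular for infinitely many $N$.*

*Proof.* Otherwise, let $r\ge0$ be largest with $H_r$ nonsingular, where $\det H_0=1$. The last column of $H_{r+1}$ is a combination of the others. So for suitable $\gamma_i$, the sequence
$$\chi(d)=\theta(d+r)-\sum_{i=1}^r\gamma_i\theta(d+r-i)$$
vanishes for $d\le r+1$. Since $\theta$ is not recurrent, there is a least $N>r+1$ with $\chi(N)\ne0$.

Column operations turn each column $j>r$ of $H_N$ into $(\chi(i+j-1-r))_i$. The upper right $r\times(N-r)$ block is then zero. The lower right block has $\chi(N)$ on its antidiagonal and zeros above it. Hence $\det H_N=\pm\chi(N)^{N-r}\det H_r\ne0$, a contradiction. ∎

Call $m\ge2$ *good* for $\theta$ if $H_N$ is nonsingular for some $N$ with $100m^4\le N<100(m+1)^4$. This is decidable in time polynomial in $m$. By Lemma 5, a non-recurrent sequence has infinitely many good $m$.

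**Lemma 6.** *For good $m$, one can find in polynomial time integers $L,\Delta$ with $mL\le\Delta=O(m^4)$ such that the matrix $(\theta(\Delta+j-i))_{i,j\in[L]}$ has rank at least $3m^2$.*

*Proof.* Let $L=\lfloor N/(2m)\rfloor$, so that $2mL\le N\le4mL$. Deleting the first $mL$ rows of $H_N$ leaves a matrix of rank at least $N/2$. It is a submatrix of the matrix made of the blocks
$$\big(\theta((a+b)L+i+j-1)\big)_{i,j\in[L]},\qquad m\le a<4m,\quad0\le b<4m.$$
There are $12m^2$ blocks, so one has rank at least $N/(24m^2)\ge3m^2$. Reverse its rows and put $\Delta=(a+b+1)L$. ∎

Set $n=m\Delta$. The *blocks*
$$X_{ij}=\{(i-1)\Delta+(j-1)L+t:t\in[L]\},\qquad i,j\in[m],$$
are disjoint intervals of $[n]$, arranged in lexicographic order. A *wire* is a pair $e=(i,j)$ with $i<m$. It runs from $X_e=X_{ij}$ to $Y_e=X_{i+1,j}$. Number the wires $1,\dots,M$, where $M=m(m-1)$.

Let $F$ be the $n\times n$ matrix with $F[x,y]=\theta(y-x)$ for $x<y$, and $F[x,y]=0$ otherwise. By Lemma 6, each submatrix $F[X_e,Y_e]$ has rank at least $3m^2$. The next lemma uses this rank to separate the wires.

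**Lemma 7.** *One can compute in polynomial time vectors $a_e,b_e\in\mathbb F^n$, supported on $X_e$ and $Y_e$ respectively, with the following properties.*

1. *Over $\mathbb F_2$, we have $a_e^\top Fb_f=\mathbb 1[e=f]$.*
2. *Over $\mathbb Q$, given a rational $\eta\in(0,1)$, each vector has coordinate sum zero, $a_e^\top Fb_e=1$, and $|a_e^\top Fb_f|\le\eta$ for $e\ne f$.*

*Proof.* In both cases we treat the wires in order.

(1) The conditions $a^\top Fb_f=0$ and $a_f^\top Fb=0$, for $f<e$, define subspaces of $\mathbb F_2^{X_e}$ and $\mathbb F_2^{Y_e}$ of codimension less than $M$. On these subspaces, the form $a^\top Fb$ has rank at least $3m^2-2M>0$. Choose basis vectors $a_e,b_e$ on which it equals $1$.

(2) Let $F_e$ consist of the rows $X_e$ of $F$. The vectors $F_e(\delta_y-\delta_{y'})$, for $y,y'\in Y_e$, span a space of dimension at least $3m^2-1>M$. So we can choose $b_e=\delta_y-\delta_{y'}$ such that $F_eb_e$ lies outside the span of the all-ones vector and the vectors $F_eb_f$ with $f<e$.

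Solve a linear system for an $a_e$ that is orthogonal to that span and satisfies $a_e^\top Fb_e=1$. The coefficients of the system are ones and differences of entries of $F$. Hence $a_e$ has polynomial bit length.

Now $a_e^\top Fb_f=0$ for $f<e$. Put $\kappa=\eta/(1+\max_{e,f}|a_e^\top Fb_f|)$, and replace $a_e$ by $\kappa^{-e}a_e$ and $b_e$ by $\kappa^eb_e$. This multiplies $a_e^\top Fb_f$ by $\kappa^{f-e}$, which gives the claim. ∎

## D Proof of Theorem 3

**The sentence $\Gamma_0$.** A *step* consists of an old memory in $\{0,1\}^4$, a new memory in $\{0,1\}^4$ and three output bits. There is one unary predicate for each step. The sentence $\Gamma_0$ says the following.

- Each element carries exactly one step.
- The unary predicates $Out$, $In$ and $Neg$ equal the three output bits.
- If $Pred_1(x,y)$, then the new memory of $x$ is the old memory of $y$.

We set $w(Neg)=-1$. The models of $\Gamma_0$ are the runs of a machine with four memory bits that scans $[n]$. Observations can forbid any steps at any position, and evidence can assign a weight to each remaining step.

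**Guessing a table.** Take a CNF formula with $m$ variables and $m$ clauses, where $m$ is good, and use the blocks of Appendix C. Call a table $\sigma\in\{0,1\}^{m\times m}$ *valid* if, for every $i$, row $i$ is an assignment that satisfies clause $i$.

The machine guesses $\sigma_{ij}$ on entering $X_{ij}$ and holds it in one memory bit within that block. A second bit records whether clause $i$ has been satisfied. This bit must be $1$ at the end of $X_{im}$, and it is then reset. Two bits are left for use inside each block. The memory starts at zero and unused bits stay zero, so runs correspond bijectively to the choices described.

For a wire $e=(i,j)$, write $\sigma_e=\sigma_{ij}$ and $\sigma'_e=\sigma_{i+1,j}$. The number $\mathrm{sat}$ of satisfying assignments equals the number of valid tables with $\sigma_e=\sigma'_e$ for all $e$. It remains to enforce these equalities.

### D.1 Part (a)

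Apply Appendix C to the indicator of $S$ over $\mathbb F_2$, and take the vectors of Lemma 7(1). Let $\Gamma_1$ be $\Gamma_0$ together with
$$\forall x\forall y:\ N_0(x,y)\Leftrightarrow Out(x)\land In(y)\land Pred_S(x,y),\qquad w(N_0)=-1.$$

In $X_e$, the machine guesses a further bit $\zeta_e$. It outputs $Out$ on the support of $\zeta_ea_e$, and it outputs $Neg$ at the first position if $\zeta_e\sigma_e=1$. In $Y_e$, it outputs $In$ on the support of $\sigma'_eb_e$. It makes no other outputs.

Modulo $2$, the number of true atoms of $N_0$ is
$$\Big(\sum_e\zeta_ea_e\Big)^{\!\top}F\Big(\sum_f\sigma'_fb_f\Big)=\sum_e\zeta_e\sigma'_e.$$
Consequently,
$$Z=\sum_{\sigma\text{ valid}}\ \sum_{\zeta\in\{0,1\}^M}(-1)^{\sum_e\zeta_e(\sigma_e+\sigma'_e)}=2^M\,\mathrm{sat}.\tag{4}$$
This proves part (a).

### D.2 Part (b)

Apply Appendix C to $\theta$ over $\mathbb Q$, and take the vectors of Lemma 7(2) with $\eta=2^{-m^2-M^2-4}$. Let $\Lambda\ge1$ be an integer of polynomial bit length that bounds all $|F[x,y]|$, $\|a_e\|_1$ and $\|b_e\|_1$. Put
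$$\varepsilon=\frac{\eta}{M(2\Lambda)^{(M+1)^2}}.$$
This number has polynomial bit length, and $\varepsilon^2\Lambda\le1$. We use $\Gamma_0$ with the lag term $(Out(x)\land In(y),\theta)$ and the multiplier $\varepsilon^2$.

For a valid table, let $P=\{e:\sigma_e=1\}$ and $P'=\{f:\sigma'_f=1\}$. The machine makes exactly the following outputs.

- For each $e\in P$, it outputs $Out$ at one freely chosen $x_e\in X_e$, with weight $a_e(x_e)/\varepsilon$.
- For each $f\in P'$, it outputs $In$ at one freely chosen $y_f\in Y_f$, with weight $b_f(y_f)/\varepsilon$.

The two spare bits record whether these outputs have been made in the current block. A step that makes both outputs gets the product of the two weights.

The lag term contributes $\prod_{e\in P,f\in P'}\exp(\varepsilon^2F[x_e,y_f])$. Write each factor as $1+(\exp(\cdot)-1)$ and expand. The table then contributes $\sum_{G\subseteq P\times P'}t_G$ to $Z$, where
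$$t_G=\varepsilon^{-|P|-|P'|}\sum_{(x_e),(y_f)}\ \prod_{e\in P}a_e(x_e)\prod_{f\in P'}b_f(y_f)\prod_{(e,f)\in G}\big(\exp(\varepsilon^2F[x_e,y_f])-1\big).$$

Regard $G$ as a bipartite graph with sides $P$ and $P'$. For $|u|\le1$ we have $|\exp(u)-1|\le2|u|$ and $|\exp(u)-1-u|\le u^2$. There are three cases.

1. **$G$ has an isolated vertex.** The coordinate sum of some $a_e$ or $b_f$ factors out, so $t_G=0$.

2. **$G$ has no isolated vertex and is not a perfect matching.** Then $2|G|\ge|P|+|P'|+1$, so
$$|t_G|\le\varepsilon\,\Lambda^{2M}(2\Lambda)^{M^2}\le\eta.$$

3. **$G$ is a perfect matching.** Replace the factors $\exp(\varepsilon^2F[x_e,y_f])-1$ by $\varepsilon^2F[x_e,y_f]$, one at a time. The resulting sum factors over the edges of $G$, and
$$\Big|t_G-\prod_{(e,f)\in G}a_e^\top Fb_f\Big|\le M\varepsilon^2\Lambda^{2M+2}(2\Lambda)^{M-1}\le\eta.$$

In the last case, the product equals $1$ if $P=P'$ and $G$ is the identity matching, which may be empty. For every other perfect matching, its absolute value is at most $\eta$.

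There are at most $2^{M^2}$ graphs, so the table contributes $\mathbb 1[P=P']$ up to an error of $2^{M^2+1}\eta$. There are at most $2^{m^2}$ tables, so $|Z-\mathrm{sat}|\le1/8$. Computing $Z$ with $B=3$ and rounding gives $\mathrm{sat}$. This proves part (b).

### D.3 Part (c)

**Choosing a level set.** Let $S_v=\{d:\theta(d)=v\}$. We claim that for infinitely many $N$, the indicator of some $S_v$ has a nonsingular matrix $H_N$ over $\mathbb F_2$.

If $\theta$ takes finitely many values, then one level set is not ultimately periodic, and Lemma 5 applies. Otherwise, there are infinitely many $N$ for which $v=\theta(N)$ differs from all earlier values. For such $N$, the matrix $H_N$ of $S_v$ has ones on the antidiagonal and zeros above it. This proves the claim.

Hence infinitely many $m$ are good for some level set. Such a level set can be found in polynomial time, since $v$ must occur among $\theta(1),\dots,\theta(2N-1)$. Fix it, and use the machine of part (a) for $S=S_v$.

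**Simulating the signs.** Let $\Gamma_2$ be $\Gamma_0$ together with the universal closures of
$$
\begin{aligned}
R(x,y)&\Rightarrow x<y,\\
N_1(x,y)&\Leftrightarrow x<y\land\neg R(x,y)\land Out(x)\land In(y),\\
N_2(x,y)&\Leftrightarrow x<y\land\neg R(x,y)\land\neg\big(Out(x)\land In(y)\big).
\end{aligned}
$$
Use the lag term $(R(x,y),\theta)$ with multiplier $1$.

Compute a rational $g\in(0,1]$ with $g\le|\exp(\theta(d))-\exp(v)|$ for all $d<n$ outside $S_v$. The values of $\theta$ have polynomial bit length and polynomial magnitude. By the mean value theorem, $g$ can be taken of polynomial bit length.

Take a rational $\varepsilon\in(0,g/4]$, to be fixed below, and a rational $\nu$ with $|\nu-\exp(v)|\le\varepsilon^2$. Set
$$w(N_1)=-\nu-\varepsilon,\qquad w(N_2)=-\nu+\varepsilon,\qquad u_d=\exp(\theta(d))-\nu.$$

Fix a run and sum over the interpretations of $R$. A pair $x<y$ at distance $d$ contributes the factor $u_d-\varepsilon$ if $Out(x)\land In(y)$ holds, and $u_d+\varepsilon$ otherwise. Divide $Z$ by $Z_0=\prod_{x<y}(u_{y-x}+\varepsilon)$. Only the pairs of the first kind remain, each with the factor
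$$\rho_d=\frac{u_d-\varepsilon}{u_d+\varepsilon}.$$

- If $d\in S_v$, then $|u_d|\le\varepsilon^2$. So $|u_d+\varepsilon|\ge\varepsilon/2$ and $|\rho_d+1|\le4\varepsilon$.
- If $d\notin S_v$, then $|u_d+\varepsilon|\ge g/2$ and $|\rho_d-1|\le4\varepsilon/g$.

Thus $\rho_d$ is within $4\varepsilon/g\le1$ of the sign that $N_0$ contributed in part (a). There are at most $2^{m^2+M}$ runs, each with at most $n^2$ such factors. By (4),
$$\big|Z/Z_0-2^M\,\mathrm{sat}\big|\le2^{m^2+M}\,n^2\,2^{n^2}\cdot4\varepsilon/g.$$

Choose $\varepsilon$ of polynomial bit length so that the right-hand side is at most $1/8$. Since $|Z_0|\ge(\varepsilon/2)^{n^2}$, polynomially many bits of $Z$ and $Z_0$ determine their quotient within $1/8$. The number $Z_0$ is an explicit product and can be computed to this precision directly. Rounding the quotient gives $2^M\,\mathrm{sat}$. This proves part (c) and completes the proof of Theorem 3. ∎
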